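# Fluctuations of the largest eigenvalue of transformed spiked Wigner matrices with arbitrary spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest eigenvalue of the matrix obtained by applying a function to each entry of a Wigner matrix plus a deterministic signal. Lee and Lee proved a Baik–Ben Arous–Péché (BBP) transition for its fluctuations when the signal has rank one and is completely delocalized and nearly balanced. We remove these three assumptions: for a Lipschitz transformation, the signal may be any symmetric matrix of bounded Frobenius norm. The model then cannot be linearized, and the transition is governed by a quadratic matrix equation involving both the means and the row variances. We obtain the Tracy–Widom law below the threshold, the Bloemendal–Virág laws in the critical window, and an explicit non-universal law above it. For a rank-one spike $x$, the threshold of Lee and Lee remains valid if $\|x\|_\infty=o(N^{-1/4})$, and, for balanced spikes, their centering remains valid if $\|x\|_\infty=o(N^{-3/8})$. Both exponents are optimal.

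## 1 Introduction

Principal component analysis (PCA) detects a signal in a noisy matrix through the largest eigenvalue. For a Wigner matrix perturbed by $\sqrt\lambda xx^T$ with $\|x\|=1$, this eigenvalue leaves the bulk when $\lambda$ passes $1$, and its fluctuation changes from Tracy–Widom to Gaussian if $x$ is delocalized. This is the BBP transition [BBP].

The data are often passed through a nonlinear function first, for example to lower the threshold when the noise is not Gaussian [LKZ, PWBM]. With noise variables $Z_{ij}=Z_{ji}$ and a signal matrix $S$, the result is
$$Y_{ij}=N^{-1/2}f\big(Z_{ij}+\sqrt N S_{ij}\big).\tag{1.1}$$

For $S=\sqrt\lambda xx^T$ and a normalized $f\in C^3$, Lee and Lee [LL] proved that, with $\lambda_e=\lambda(\mathbb Ef'(Z_{12}))^2$, the largest eigenvalue satisfies
$$\begin{aligned}N^{1/2}\big(\mu_1(Y)-\lambda_e^{1/2}-\lambda_e^{-1/2}\big)&\Rightarrow\mathcal N(0,2-2/\lambda_e)&&(\lambda_e>1),\\ N^{2/3}\big(\mu_1(Y)-2\big)&\Rightarrow TW_1&&(\lambda_e<1).\end{aligned}\tag{1.2}$$
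They assume that, for every $\epsilon>0$,
$$\|x\|_\infty=O(N^{-1/2+\epsilon}),\qquad \sum_ix_i=O(N^\epsilon),\qquad\sum_ix_i^3=O(N^{-1+\epsilon}).\tag{1.3}$$

Under (1.3), every shift $\sqrt NS_{ij}$ is small and $f$ can be Taylor expanded. This fails for many natural signals. A spike with $\sqrt N$ nonzero coordinates produces shifts of order one, and a single large coordinate changes the law of a whole row. We determine the fluctuations of $\mu_1(Y)$ for such signals as well.

### 1.1 Contributions

Let $A=\mathbb EY$, and let $R$ be diagonal with $R_{ii}=\sum_j\operatorname{Var}Y_{ij}-1$. We show that the role of $\sqrt{\lambda_e}$ is played by the largest root $\theta$ of
$$\det(\theta^2-\theta A-R)=0.\tag{1.4}$$
Theorem 2.6 gives the following, with no condition on the rank or the eigenvectors of $S$.

- (Supercritical case) There is an outlier near $\theta+1/\theta$. Its fluctuation is given by explicit linear and quadratic forms in the noise and an independent Gaussian term. Multiple roots are allowed.
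- (Critical case) Near the threshold, $\mu_1(Y)$ fluctuates like the largest eigenvalue of an explicit spiked GOE matrix. This needs a nondegeneracy condition, which is automatic for bounded $f$ and cannot be dropped in general.
- (Subcritical case) If $\mu_1(A+R)$ stays bounded away from $1$ from below, the Tracy–Widom law holds around $2+N^{-1}\operatorname{Tr}(A+R)$.

Corollary 2.8 recovers (1.2) and replaces each exponent in (1.3) by the optimal one.

There are three difficulties. The mean $A$ can have unbounded rank even when $S$ has rank one. The variances need not be close to $1/N$ and may vanish. Finally, the centered matrix $Y-A$ can have outliers of its own. We condition on the few rows that carry much of the signal. We then compare the remaining block with the GOE along a flow in which the change of variances is compensated by a change of the diagonal.

### 1.2 Applications

**Transformed PCA for sparse signals.** At sparsity $\sqrt N$, the threshold depends on the function $t\mapsto\mathbb Ef(Z+t)$ away from $t=0$. An outlier can then appear although $\lambda_e<1$ (Section 5.1).

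**Detection through variances.** A localized spike can cause the full BBP transition even when $\mathbb EY=0$ (Section 5.2).

### 1.3 Related Works

The closest work is [LL]. First-order limits for transformed models with delocalized spikes were obtained in [PWBM, GKKMZ, F, MH]. Chan and Lee [CL] study linear spectral statistics of the transformed model and list the critical edge law as a further problem.

For linear finite-rank deformations of Wigner matrices, outlier fluctuations and their dependence on localization were found in [CDF, RS, KY13, KY14]. Our separation of large and small coordinates follows the same idea as [KY14]. The critical laws for the GOE are due to Bloemendal and Virág [BV]. Finite-rank deformations with a variance profile are treated in [BCH] and, when the variances in each row sum to one, in [GLZ, GHLZ, LZ].

Outliers caused by rows of large norm are known for sparse matrices [TY, ADK], and (1.4) resembles the Ihara–Bass formula for graphs. General first-order results on spectral edges are given in [BCSvH]. Our subject is the fluctuations.

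The main probabilistic input is the self-consistent equation of [HKR]. We also use the induction on scales of [KY17], Green function comparison [EYY] in its continuous form [LS, LL], and the characteristic function method of [LP].

### 1.4 Organization of the Paper

Section 2 states the results. Sections 3 and 4 outline the proof above and near the spectral edge. Section 5 gives examples and Section 6 concludes. Complete proofs are in the appendices.

**Notational Remark 1.1.** We write $\mu_k(T)$ for the $k$-th largest eigenvalue, $\|T\|$ and $\|T\|_F$ for the operator and Frobenius norms, and $\langle T\rangle$ for the normalized trace. Scalars are identified with multiples of the identity. The $n\times n$ GOE matrix $W_n^G$ has variances $(1+\delta_{ij})/n$. The Lévy distance between the laws of two random variables is $d_{\mathrm L}$.

An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. We write $\xi\prec\zeta$ if $|\xi|\le N^\epsilon\zeta$ w.o.p. for every $\epsilon>0$. The notation $T=\mathcal O(\zeta)$ means $\|T\|\prec\zeta$. The notation $T=\mathcal O_{\rm iso}(\zeta)$ means $\langle u,Tu'\rangle\prec\zeta$ uniformly in deterministic unit vectors $u,u'$. Estimates are uniform over matrices that satisfy the hypotheses with the same constants.

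## 2 Main Result

### 2.1 Definition of the Model

**Definition 2.1** (Transformed matrix). Let $Z_{ij}$, $i\le j$, be independent copies of a real random variable $Z$. Let $S$ be a deterministic real symmetric $N\times N$ matrix with $\|S\|_F\le C$. Define $Y$ by (1.1), and set
$$g(t)=\mathbb Ef(Z+t),\qquad v(t)=\operatorname{Var}f(Z+t).$$
We normalize $f$ so that $g(0)=0$ and $v(0)=1$.

**Assumption 2.2.** There are constants $C,C_p$ such that, for all $p$ and all $t=\sqrt NS_{ij}$,
$$|g(t)|+|v(t)-1|\le C|t|,\qquad\mathbb E|f(Z+t)-g(t)|^p\le C_p.$$

The assumption holds for **every** $S$ in each of two cases.

- $f$ is Lipschitz and $Z$ has all moments. Indeed, $g$ and $\sqrt v$ are Lipschitz, and the centered moments are bounded by symmetrization.
- $f$ is bounded and measurable, and $Z$ has a density of bounded variation. Indeed, the laws of $Z$ and $Z+t$ are within $C|t|$ in total variation.

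It also holds in the setting of [LL], recalled in Corollary 2.8, whenever $\max_{ij}\sqrt N|S_{ij}|$ is bounded.

Set
$$A=\mathbb EY,\quad X=Y-A,\quad s_{ij}=\mathbb EX_{ij}^2,\quad\rho=\mathbb E[X^2],\quad R=\rho-1.$$
The matrix $\rho$ is diagonal and nonnegative. Assumption 2.2 gives
$$|A_{ij}|\le C|S_{ij}|,\qquad|s_{ij}-N^{-1}|\le CN^{-1/2}|S_{ij}|,\qquad\mathbb E|\sqrt NX_{ij}|^p\le C_p.\tag{2.1}$$
In particular $|R_{ii}|\le C\|Se_i\|$ and $\|A\|_F+\|R\|_F\le C$.

**Definition 2.3** (Effective strength). Let
$$\theta=\min\{t\ge1:A+R/t\le t\},\quad L=\theta+\theta^{-1},\quad B=A+R/\theta,\quad\beta=\langle B\rangle.$$

We have $\theta\le C$ and $|\beta|\le CN^{-1/2}$. Since $R\ge-1$, the matrix $t-A-R/t$ is strictly increasing in $t\ge1$. Hence $\theta>1$ exactly when $\mu_1(A+R)>1$. In that case $\theta=\mu_1(B)$, and $\theta$ is the largest real root of (1.4).

**Definition 2.4** (Fluctuation matrix). Suppose $\theta>1$. Let the columns of $U$ be orthonormal eigenvectors of $B$ for all its eigenvalues in $[\theta-N^{-1/4},\theta]$. Their number is bounded. With $a=1/100$, let
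$$I=\{i:\|Se_i\|>N^{-a}\},\qquad J=I^c,\tag{2.2}$$
and let $U_I,U_J$ consist of the corresponding rows of $U$. Set
$$\Gamma=1+\frac{U^T\rho U}{\theta^2-1},\qquad\Omega=U_J^TU_J+\theta^{-2}U_I^T\rho_{II}U_I.$$
Let $\kappa_{ij}=\mathbb EX_{ij}^3$, and let $\mathcal D$ be diagonal with $\mathcal D_{ii}=\sum_js_{ij}(B_{jj}-\beta)$. Define
$$\Xi=\sqrt N\,U^T\Big(B-\theta-\beta+X+\frac{\kappa}{\theta^2}\Big)U+\sqrt N\,U_I^T\Big(\frac{X^2-\rho}{\theta}+\frac{\mathcal D}{\theta^2}\Big)_{II}U_I+\mathcal Z.$$
Here $\mathcal Z$ is a centered symmetric Gaussian matrix, independent of $X$, such that for every symmetric $\tau$,
$$\operatorname{Var}\operatorname{Tr}(\tau\mathcal Z)=\frac{2\theta^2}{\theta^2-1}\operatorname{Tr}\big[(\tau\Omega)^2\big]-2\operatorname{Tr}\big[(\tau U_J^TU_J)^2\big].$$
The right side is nonnegative because $\Omega\ge U_J^TU_J$.

**Definition 2.5** (Effective spikes). Suppose $A\le L-c$ for a constant $c>0$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $(L-A)^{-1/2}\rho(L-A)^{-1/2}$. Set $\theta_k=L-1/\nu_k$ if $\nu_k>3/4$, and $\theta_k=0$ otherwise. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_N)$.

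Since $\sum_k(\nu_k-1/L)^2\le C$, the rank of $\Theta$ is at most a constant $q$. From $\theta-B=L-A-\rho/\theta$ we get $\theta_1\le\theta$, with equality if $\theta>1$.

We recall [BV, Theorem 1.2]. If $N^{1/3}(1-b_k)\to w_k\in(-\infty,\infty]$ for $k\le q$, then
$$N^{2/3}\big(\mu_1(W_N^G+\operatorname{diag}(b_1,\dots,b_q,0,\dots,0))-2\big)$$
converges to a law $BV_w$ depending only on $w=(w_k)$. It is $TW_1$ when all $w_k=\infty$.

### 2.2 Main Result

**Theorem 2.6.** *Suppose Assumption 2.2 holds, and fix $\delta>0$. There is $c>0$ such that the following hold for large $N$.*

**(i)** *(Supercritical case) If $\theta-1\ge N^{-o(1)}$, then*
$$d_{\mathrm L}\Big(\sqrt N\big(\mu_1(Y)-L-\beta\big),\ \mu_1\big(\Gamma^{-1/2}\,\Xi\,\Gamma^{-1/2}\big)\Big)\le N^{-c}.$$

**(ii)** *(Critical case) If $\theta-1\le N^{-\delta}$ and $\mu_1(A)\le2-\delta$, then, with $\ell=N^{-1/2}(\theta-1+N^{-1/3})^{1/2}$,*
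$$d_{\mathrm L}\Big(\frac{\mu_1(Y)-L-\beta}{\ell},\ \frac{\mu_1(W_N^G+\Theta)-L}{\ell}\Big)\le N^{-c}.$$
*If in addition $N^{1/3}(1-\theta_k)\to w_k\in(-\infty,\infty]$ for $k\le q$, then*
$$N^{2/3}\big(\mu_1(Y)-2-\beta\big)\Rightarrow BV_w.$$

**(iii)** *(Subcritical case) If $\mu_1(A+R)\le1-\delta$, then*
$$N^{2/3}\big(\mu_1(Y)-2-\langle A+R\rangle\big)\Rightarrow TW_1.$$

**Remark 2.7.** Every sequence of models has a subsequence on which $\theta$ satisfies the condition in (i), or the condition in (ii) for some $\delta$.

The extra condition on $\mu_1(A)$ in (ii) holds automatically, after decreasing $\delta$, if $v$ is bounded below on the shifts or if $\max|A_{ij}|\to0$. The latter covers all bounded $f$. Indeed, $A+\rho/\theta\le2+o(1)$, so unit vectors with $\langle u,Au\rangle\to2$ satisfy $\langle u,\rho u\rangle\to0$. They must concentrate on the boundedly many indices with $\rho_{ii}<1/2$, and both cases lead to a contradiction.

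The condition cannot be dropped in general. Take $Z=\pm1$ with equal probabilities, and a Lipschitz $f$ with $f(t)=t$ for $t\ge-1$ and $f(t)=0$ for $t\le-2$. Let $S_{11}=2$ and $S_{1j}=S_{j1}=-3N^{-1/2}$ for $j>1$, with all other entries zero. Then $\theta=1+N^{-1/2}$ and $\beta=O(1/N)$. But $2+N^{-1/2}Z_{11}$ is an eigenvalue of $Y$, so the conclusion of (ii) fails.

**Corollary 2.8.** *As in [LL], let $Z$ have all moments, let $f\in C^3$ with $f,f',f'',f'''$ polynomially bounded, and let $g'(0)\ge0$. Let $S=\sqrt\lambda xx^T$ with $\lambda$ fixed and $\|x\|=1$. Put $\bar x=N^{-1/2}\sum_ix_i$.*

**(a)** *Suppose $\|x\|_\infty=o(N^{-1/4})$. If $\lambda_e<1$, then*
$$N^{2/3}\big(\mu_1(Y)-2-\sqrt\lambda\,v'(0)\bar x^2N^{-1/2}\big)\Rightarrow TW_1.$$
*If $\lambda_e>1$, then $\theta\to\sqrt{\lambda_e}$ and*
$$\sqrt N(\mu_1(Y)-L)-\bar x^2\Big(\frac{\sqrt\lambda\,v'(0)}{\lambda_e^{3/2}}+\frac{\lambda_e-1}{\lambda_e^2}\mathbb E[f(Z)^3]\Big)\Rightarrow\mathcal N(0,2-2/\lambda_e).$$

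**(b)** *The limits (1.2) hold whenever*
$$\|x\|_\infty=o(N^{-3/8}),\qquad\sum_ix_i=o(N^{5/12}),\qquad\sum_ix_i^3=o(N^{-1/2}).$$

*In none of these four hypotheses can $o$ be replaced by $O$.*

## 3 Outline of the Proof - Supercritical Case

Section 3.1 is common to all cases. In the rest of this section $a=1/100$ and $\theta-1\ge N^{-o(1)}$, so that $(\theta-1)^{-1}\prec1$. Proofs are in Appendix B.

### 3.1 Removal of the Heavy Rows

For a fixed $a\in(0,1/100]$, define $I,J$ by (2.2) and set $n=|J|$. We call the rows in $I$ heavy. There are at most $CN^{2a}$ of them.

**Definition 3.1** (Light matrix). Let $V$ be an $n\times n$ real symmetric matrix with independent centered entries on and above the diagonal. Set $\hat s_{ij}=\mathbb EV_{ij}^2-1/n$. We call $V$ light if
$$\mathbb E|\sqrt NV_{ij}|^p\le C_p,\qquad\|\hat s\|_F\le CN^{-1/2},\qquad\max_i\|\hat se_i\|\le CN^{-1/2-a}.$$
The diagonal matrix $\hat R=\mathbb E[V^2]-1$ then satisfies $\|\hat R\|\le CN^{-a}$ and $\|\hat R\|_F\le C$.

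By (2.1), $V=X_{JJ}$ is light, and $\|\hat R-R_{JJ}\|\le CN^{2a-1}$. It is independent of the heavy rows.

Put $Q=X_{JI}$. For a deterministic unit vector $y$, the entries of $Qy$ are independent and centered, with $L^p$ norms $O_p(N^{-1/2})$. The Marcinkiewicz–Zygmund bounds for linear and quadratic forms therefore give, for deterministic $T$ and unit $y,y'$,
$$\|TQy\|\prec\frac{\|T\|_F}{\sqrt N},\qquad\langle Qy,TQy'\rangle-\sum_{i\in I,\,j\in J}y_iy_i's_{ij}T_{jj}\prec\frac{\|T\|_F}{N}.\tag{3.1}$$
In particular $\|Qy\|_\infty\prec N^{-1/2}$. Bounding operator norms by entries, we also get
$$\|X_{II}\|+\|Q^TQ-\rho_{II}\|\prec N^{2a-1/2},\qquad\|Q\|\le C\ \text{ w.o.p.}\tag{3.2}$$

Both local laws concern a light $V$ and a deterministic symmetric $D_0$, combined as
$$H_0=V-\hat R/\theta+D_0,\qquad-C\le D_0\le\tfrac34,\qquad F:=1+\|D_0\|_F\le CN^a.\tag{3.3}$$
We write $\beta_0=\langle D_0\rangle$ and $G_0(z)=(H_0-z)^{-1}$. The term $-\hat R/\theta$ cancels the leading effect of the unequal row variances.

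### 3.2 Local Law

Let $c_0=\min\{(L-2)/4,1/2\}$, so that $1/c_0\prec1$.

**Proposition 3.2.** *In (3.3), suppose $D_0\le c_0$ and $F\le C$. Set $\mathcal G=(L+\beta_0-H_0)^{-1}$ and $\mathcal M=(\theta-D_0)^{-1}$. Then $0<\mathcal G\le1/c_0$ w.o.p., and*
$$\mathcal G-\mathcal M=\mathcal O_{\rm iso}(N^{-1/2}),\qquad\langle\mathcal G\rangle-\theta^{-1}\prec N^{-1},\qquad\mathcal G^2-\frac{\theta^2}{\theta^2-1}\mathcal M^2=\mathcal O_{\rm iso}(N^{-a}).$$

### 3.3 Central Limit Theorem for the Resolvent

**Proposition 3.3.** *In the setting of Proposition 3.2, let $W$ be a deterministic real $n\times k$ matrix with $k+\|W\|\le C$. Suppose all entries of $\mathcal MW$ are $O(N^{-a})$. For a real symmetric $\tau$, put $\widetilde T=\mathcal MW\tau W^T\mathcal M$. Then*
$$\mathbb E\exp\big(\mathrm i\sqrt N\operatorname{Tr}[\tau W^T(\mathcal G-\mathcal M)W]\big)=e^{\mathrm im-\varsigma^2/2}+\mathcal O\big((1+\|\tau\|)^4N^{-a}\big),$$
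*where*
$$m=\sqrt N\Big(\theta^{-2}\sum_{i,j}\mathbb E[V_{ij}^3]\widetilde T_{ij}-\beta_0\operatorname{Tr}\widetilde T\Big),\qquad\varsigma^2=\frac{2\theta^2}{\theta^2-1}\operatorname{Tr}\widetilde T^2+2N\sum_{i,j}\hat s_{ij}\widetilde T_{ij}^2.$$

### 3.4 Proof of Theorem 2.6 - Supercritical Case

A Schur complement turns the event $\mu_1(Y)\le E$ into the positivity of a matrix of size $\mathcal O(N^{2a})$. By Proposition 3.2, this is a small perturbation of a deterministic quadratic form, whose nearly null directions correspond to the columns of $U$. Restricting to them gives the terms of $\Xi$ that involve the heavy rows. Proposition 3.3, applied conditionally on these rows, gives the other terms. The details are in Appendix B.3.

## 4 Outline of the Proof - Critical and Subcritical Cases

We assume the hypotheses of Theorem 2.6(ii). Part (iii) will be a special case. Take $a=\min\{\delta/7,1/100\}$ and set
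$$d=\theta-1+N^{-1/3},\qquad\Psi=(Nd)^{-1/2},\qquad\alpha(b)=\arctan\frac{b-\theta}{\Psi}.$$
For large $N$,
$$d\le N^{-6a},\qquad N^{3a-1/2}\le\Psi\le N^{-1/3},\qquad N\ell\Psi=1.\tag{4.1}$$
The constant $\epsilon>0$ is sufficiently small in terms of $a$. Proofs are in Appendix C.

### 4.1 Reduction to a Light Matrix

**Proposition 4.1.** *Let $E=L+\beta+s\ell$ with $|s|\le N^\epsilon$. Let $V=X_{JJ}$ and*
$$D=A_{JJ}+\hat R/\theta+Y_{JI}(E-Y_{II})^{-1}Y_{IJ}.$$
*For a large enough constant $q$, the following hold on an event of overwhelming probability determined by the heavy rows.*

1. *$\mu_1(Y)\le E$ if and only if $\mu_1(V-\hat R/\theta+D)\le E$.*
2. *$\|D\|\le C$, $\|D\|_F\le CN^a$, and $\mu_{q+1}(D)\le3/4$.*
3. *$\langle D\rangle=\beta+O(N^{2a-1})$, and $|\alpha(\mu_k(D))-\alpha(\nu_k)|\le N^{-a/4}$ for $k\le q$.*

### 4.2 Local Law and Green Function Comparison

The comparison needs the local law at only one point.

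**Proposition 4.2.** *Let $H_0$ be as in (3.3) and $\eta_0=N^\epsilon\ell$. Define $\omega$ by $\omega+1/\omega=L+\mathrm i\eta_0$ and $|\omega|>1$. For some $c>0$,*
$$G_0(L+\beta_0+\mathrm i\eta_0)-(D_0-\omega)^{-1}=\mathcal O_{\rm iso}(N^{-c}\operatorname{Im}\omega).$$

**Proposition 4.3.** *Let $V$ be light, and let $D$ be deterministic and satisfy item 2 of Proposition 4.1. Let $b_1,\dots,b_q$ be bounded, with $|\alpha(\mu_k(D))-\alpha(b_k)|\le2N^{-a/4}$. Set*
$$\mathcal F(s)=\mathbb P\big(\mu_1(W_n^G+\operatorname{diag}(b_1,\dots,b_q,0,\dots,0))\le L+s\ell\big).$$
*Then, for $|s|\le2N^\epsilon$,*
$$\mathcal F(s-2N^{-\epsilon})-N^{-\epsilon}\le\mathbb P\big(\mu_1(V-\hat R/\theta+D)\le L+\langle D\rangle+s\ell\big)\le\mathcal F(s+2N^{-\epsilon})+N^{-\epsilon}.$$

The proof first replaces $V$ by the GOE. It then uses permutation symmetry to replace all but $q$ eigenvalues of $D$ by their average. Theorem 2.6(ii) follows by applying Propositions 4.1 and 4.3 to both $Y$ and $W_N^G+\Theta$.

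## 5 Examples

In this section $S=\sqrt\lambda xx^T$.

### 5.1 Sparse Spike

Let $x$ have $k$ nonzero entries $\pm k^{-1/2}$, half of each sign. Put $t=\sqrt{\lambda N}/k$, $g_\pm(t)=(g(t)\pm g(-t))/2$ and $v_+(t)=(v(t)+v(-t))/2$. With $|x|=(|x_i|)_i$, which is orthogonal to $x$,
$$A=\frac{\sqrt\lambda}{t}\big(g_-(t)\,xx^T+g_+(t)\,|x||x|^T\big),\qquad\|R\|=\frac kN|v_+(t)-1|.\tag{5.1}$$
For $k\asymp\sqrt N$, the threshold is therefore $\sqrt\lambda\max\{g_-(t),g_+(t)\}=t$.

Consider the example of [LL], in which $Z$ is standard Gaussian and $f(t)=(t^2+3t-1)/\sqrt{11}$. Here $g(t)=(t^2+3t)/\sqrt{11}$. For $\lambda=1$ and $k\sim\sqrt N/4$, we have $\lambda_e=9/11<1$, but $\theta\to4/\sqrt{11}>1$. So there is an outlier, and it is produced by the support of $x$ rather than by its signs.

### 5.2 Spike with One Large Coordinate

Let $Z$ be the sum of an $\mathcal N(0,\sigma^2)$ variable and an independent uniform sign times $\sqrt{1-\sigma^2}$. Let $f(t)$ be the normalized multiple of $\cos\gamma t$, where $\gamma=\pi/(2\sqrt{1-\sigma^2})$. Then $\mathbb Ee^{\mathrm i\gamma Z}=0$ and $\mathbb Ee^{2\mathrm i\gamma Z}=-p$, with $p=e^{-2\gamma^2\sigma^2}$. Hence
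$$g\equiv0,\qquad v(t)=\frac{1-p\cos2\gamma t}{1-p}.$$

Take $x_1=2^{-1/2}$ and $|x_j|=(2N-2)^{-1/2}$ for $j>1$. Then $A=0$ and
$$R=r\,e_1e_1^T+O(1/N),\qquad r=\frac{p\,(1-\cos(\gamma\sqrt\lambda))}{1-p}.$$
By Theorem 2.6, $N^{2/3}(\mu_1(Y)-2)$ converges to $TW_1$ if $r<1$, and to the rank-one law $BV_0$ if $r=1$. If $r>1$, there is an outlier at $\sqrt r+1/\sqrt r$. When $p>1/3$, all three cases occur, periodically in $\sqrt\lambda$, although every entry of $Y$ has mean zero.

## 6 Conclusion and Future Works

The BBP transition of the transformed model persists for arbitrary signals of bounded Frobenius norm, once the effective signal strength is defined by (1.4). Under Assumption 2.2, the only case left open is the degenerate one of Remark 2.7, where $\theta\to1$ and nearly noiseless rows place an eigenvalue at the edge. Weaker moment assumptions and rectangular matrices are natural next problems.

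## Appendix A. Proof of Corollary 2.8

**Part (a).** The shifts $t_{ij}=\sqrt{\lambda N}x_ix_j$ tend to zero uniformly, so Assumption 2.2 holds. Taylor expansion gives
$$A_{ij}=\sqrt{\lambda_e}x_ix_j+\tfrac\lambda2g''(0)\sqrt Nx_i^2x_j^2+O(N|x_ix_j|^3),\qquad R_{ii}=\sqrt\lambda v'(0)\bar xx_i+O(x_i^2).\tag{A.1}$$
Thus $\|R\|\to0$, and $\Delta=B-\sqrt{\lambda_e}xx^T$ satisfies $\|\Delta\|\to0$. Also $\beta=\sqrt\lambda v'(0)\bar x^2/(\theta\sqrt N)+O(1/N)$. The case $\lambda_e<1$ follows from Theorem 2.6(iii).

If $\lambda_e>1$, then $\theta\to\sqrt{\lambda_e}$, the set $I$ is empty, and $U$ is a single vector $u$ with $\|u-x\|\to0$. We have
$$\Gamma\to\frac{\lambda_e}{\lambda_e-1},\qquad\operatorname{Var}\mathcal Z\to\frac2{\lambda_e-1},\qquad\sqrt Nu^T\kappa u=\bar x^2\,\mathbb E[f(Z)^3]+o(1).$$
Lyapunov's theorem gives $\sqrt Nu^TXu\Rightarrow\mathcal N(0,2)$. Substituting into Theorem 2.6(i) proves (a).

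**Part (b).** The case $\lambda_e<1$ follows from (a), since $\bar x^2=o(N^{-1/6})$. Let $\lambda_e>1$, and suppose for now only that $\|x\|_\infty=o(N^{-3/8})$, $\bar x\to0$ and $\sum x_i^3=O(N^{-1/2})$. By (A.1), $\|\Delta x\|=o(N^{-3/8})$. Perturbation theory for a simple eigenvalue gives
$$\theta=\sqrt{\lambda_e}+\langle x,\Delta x\rangle+O(\|\Delta x\|^2)=\sqrt{\lambda_e}+\tfrac\lambda2g''(0)\sqrt N\Big(\sum_ix_i^3\Big)^2+o(N^{-1/2}).\tag{A.2}$$
Together with (a), this proves (b).

**Optimality.** The example in Section 5.1 has $\|x\|_\infty\asymp N^{-1/4}$ and violates (a). Each of the following examples is borderline for one hypothesis of (b), satisfies the other two, and violates (1.2).

- Take $k\asymp N^{3/4}$ in (5.1), with $\lambda_e>1$ and $g'''(0)\ne0$. Then $\theta-\sqrt{\lambda_e}\sim\sqrt\lambda g'''(0)t^2/6$, which is of order $N^{-1/2}$.
- Take $x_i=\pm N^{-1/2}$ with $\sum x_i\asymp N^{5/12}$, $\lambda_e<1$ and $v'(0)\ne0$. The shift in (a) is of order $N^{-2/3}$.
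- Let a third of the entries of $x$ equal $\sqrt{2/N}$ and the rest $-1/\sqrt{2N}$, with $\lambda_e>1$ and $g''(0)\ne0$. The correction in (A.2) is of order $N^{-1/2}$. ∎

## Appendix B. Proof of Main Results - Supercritical Case

### B.1 Proof of the Local Law

We use the following result.

**Theorem B.1** ([HKR, Theorem 1.5]). *Let $V$ be an $n\times n$ symmetric matrix whose upper entries are independent and centered, with $\mathbb E|\sqrt nV_{ij}|^p\le C_p$. Let $A_0$ be deterministic and symmetric, and $G=(V+A_0-z)^{-1}$. Define the linear map $\mathcal S(T)=\mathbb E[VTV]$ and*
$$\Pi(T)=1+zT+\mathcal S(T)T-A_0T.$$
*Let $M_*$ be the unique solution of $\Pi(M_*)=0$ with $\operatorname{Im}M_*\ge0$. Fix $c>0$, and let $|\operatorname{Re}z|\le1/c$ and $n^{c-1}\le\eta=\operatorname{Im}z\le1/c$. Suppose $\|M_*\|\le C$ and $G-M_*=\mathcal O_{\rm iso}(\phi)$ for a deterministic $\phi\in[n^{-1},n^{c/10}]$. Then*
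$$\Pi(G)=\mathcal O_{\rm iso}(\zeta),\qquad\langle\Pi(G)\rangle\prec\zeta^2,\qquad\zeta=(1+\phi)^3\sqrt{\frac{\|\operatorname{Im}M_*\|+\phi+\eta}{n\eta}}.$$

No lower bound on the variances is required. The solution $M_*$ is continuous in $z$ and satisfies $\|M_*\|\le1/\eta$ [HRS].

The next lemma holds for any $\theta\in[1,C]$ and is also used in Appendix C. For $H_0$ as in (3.3) and $0<\eta\le1$, set
$$z=L+\beta_0+\mathrm i\eta,\qquad\omega+1/\omega=L+\mathrm i\eta\quad(|\omega|>1),\qquad\phi_\eta=\operatorname{Im}\omega.$$
Thus $-1/\omega$ is the semicircle Stieltjes transform at $L+\mathrm i\eta$. Its explicit formula shows that $\operatorname{Re}\omega\ge1$, that $\phi_\eta$ increases with $\eta$, and that
$$\eta\le\phi_\eta\asymp|\omega-\theta|\asymp\frac{\eta}{\theta-1+\sqrt\eta}.\tag{B.1}$$
Let $M_\omega=(D_0-\omega)^{-1}$ and $M=(D_0-\theta)^{-1}$. Then $\|M_\omega\|\le4$, $\|M_\omega-M\|\le C\phi_\eta$ and $\|M+1/\theta\|_F\le CF$.

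**Lemma B.2.** *Suppose $\eta\ge N^{-2/3}$ and $\phi_\eta\ge FN^{-1/2}\log N$. Suppose $G_0-M=\mathcal O_{\rm iso}(\phi)$ at $z$, where $\phi_\eta\le\phi\le N^{c_1}$ and $c_1>0$ is a small constant. Then $h=\langle G_0\rangle+1/\omega$ satisfies*
$$|h|\,|\langle G_0\rangle+\omega|\prec(1+\phi)^6\phi\Big(\frac1{N\eta}+\frac F{\sqrt N}\Big),\tag{B.2}$$
*and*
$$G_0-M_\omega=\mathcal O_{\rm iso}\Big((1+\phi)^3\Big[\sqrt{\tfrac{\phi}{N\eta}}+|h|+\tfrac F{\sqrt N}\Big]+N^{-a}\phi+\min\{\phi^2,N^{-a}\phi\|G_0\|\}\Big).\tag{B.3}$$

*Proof.* Take $A_0=D_0-\hat R/\theta$. For a matrix $T$, let $\mathcal S^o(T)$ be the off-diagonal part of $\mathcal S(T)$. Its entries are $\mathbb E[V_{ij}^2]T_{ji}$. Let $\Lambda$ be diagonal with $\Lambda_{ii}=\sum_k\hat s_{ik}(T_{kk}+1/\theta)$. The diagonal part of $\mathcal S(T)$ is $\langle T\rangle-\hat R/\theta+\Lambda$, so
$$\Pi':=\Pi(T)-\mathcal S^o(T)T=1+(z+\langle T\rangle+\Lambda-D_0)T.$$
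Taking the trace, and separately multiplying by $M_\omega$, we obtain
$$(\langle T\rangle+\omega)(\langle T\rangle+1/\omega)=\langle\Pi'\rangle+\langle(D_0-\beta_0)T\rangle-\langle\Lambda T\rangle,\tag{B.4}$$
$$T-M_\omega=M_\omega\big[(\langle T\rangle+1/\omega+\beta_0+\Lambda)T-\Pi'\big].\tag{B.5}$$

Suppose $T-M=\mathcal O_{\rm iso}(\phi)$. Cauchy–Schwarz gives $|\Lambda_{ii}|\prec\|\hat se_i\|(\sqrt N\phi+F)$. In an eigenbasis of $D_0$, the diagonal entries of $T$ are $-1/\theta+\mathcal O(|\mu_k(D_0)|+\phi)$. Since $F\le\sqrt N\phi$, it follows that
$$\|\Lambda\|\prec N^{-a}\phi,\quad\|\Lambda\|_F\prec\phi,\quad|\langle\Lambda T\rangle|+|\langle(D_0-\beta_0)T\rangle|\prec(1+\phi)\phi FN^{-1/2}.\tag{B.6}$$
If $\|T-M\|\le C\phi$ deterministically, these bounds hold with constants in place of $\prec$.

*The deterministic solution.* Take $T=M_*$, and suppose $\|M_*\|\le5$. Use (B.6) with $\phi_*=\phi_\eta+\|M_*-M_\omega\|$. Since $\|\mathcal S^o(M_*)\|_F\le CN^{-1/2}$, we have $\|\Pi'\|\le CN^{-1/2}$ and $|\langle\Pi'\rangle|\le C/N$. Also $|\langle M_*\rangle+\omega|\ge\phi_\eta$, by taking imaginary parts.

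Hence (B.4) gives $|\langle M_*\rangle+1/\omega|\le C\phi_*/\log N$, and (B.5) gives $\|M_*-M_\omega\|\le C\phi_*/\log N$. Thus $\|M_*-M_\omega\|=o(\phi_\eta)$ and $\|M_*\|\le4+o(1)$. By continuity, starting from $\eta=1$, these bounds hold on the whole range of $\eta$.

*The resolvent.* Theorem B.1 now applies to $G_0$, with $\zeta\asymp(1+\phi)^3\sqrt{\phi/(N\eta)}$. For real deterministic unit vectors $u,u'$, sum first over the index of $u$ and then use the Ward identity $\|G_0u'\|^2=\operatorname{Im}\langle u',G_0u'\rangle/\eta$. This gives
$$\langle u,\mathcal S^o(G_0)G_0u'\rangle\prec\frac{1+\phi}N\sum_j|(G_0u')_j|\prec\zeta,\qquad|\langle\mathcal S^o(G_0)G_0\rangle|\le\frac{C\|G_0\|_F^2}{N^2}\prec\zeta^2.$$
So $\Pi'$ obeys the same bounds as $\Pi(G_0)$, and (B.2) follows from (B.4) and (B.6).

Finally, $|\langle u,M_\omega\Lambda G_0u'\rangle|$ is bounded both by $C\|\Lambda\|\|G_0\|$ and by
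$$C\|\Lambda\|+C\|\Lambda\|_F\|(G_0-M)u'\|_\infty.$$
Inserting these bounds in (B.5) proves (B.3). ∎

*Proof of Proposition 3.2.* We first bound $\|V\|$. If $n\mathbb EV_{ij}^2\ge1/2$, set $V'_{ij}=V_{ij}/(n\mathbb EV_{ij}^2)^{1/2}$. Otherwise let $V'_{ij}$ be an independent $\mathcal N(0,1/n)$ variable. Then $V'$ is a Wigner matrix with all moments bounded, so $\|V'\|\le2+\mathcal O(N^{-2/3})$ [EKYY].

Moreover $\mathbb E(V_{ij}-V'_{ij})^2\le CN\hat s_{ij}^2$, and these variances sum to $O(N^{-2a})$ in each row. After truncation, the matrix Bernstein inequality gives $\|V-V'\|\prec N^{-a}$. Hence $\mu_1(H_0)\le2+2c_0$ w.o.p. This proves the first claim, and it shows that $\|G_0\|\prec1$ on the line $\operatorname{Re}z=L+\beta_0$.

Apply Lemma B.2 with $\phi=1$ at $\eta=N^{-1/8}$. Since $|\langle G_0\rangle+\omega|\ge\eta$, we get $h\prec N^{-3/8}$. The Lipschitz constant of $h$ in $\eta$ is $\prec1$, so $h\prec N^{-1/8}$ for all smaller $\eta$. As $|\omega-1/\omega|\ge\theta-1/\theta$, we conclude that $|\langle G_0\rangle+\omega|^{-1}\prec1$ for these $\eta$.

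For $N^{-1/2}\log N\le\eta\le N^{-1/8}$, the lemma therefore gives $h\prec\phi N^{-1/2}$. It also improves an admissible $\phi$ to $\sqrt{\phi\eta}+N^{-a}\phi+\phi_\eta$. Iteration shows that $\phi=\phi_\eta\prec\eta$ is admissible. One more application yields
$$h\prec\eta N^{-1/2},\qquad G_0-M_\omega=\mathcal O_{\rm iso}(N^{-1/2}+N^{-a}\eta).$$

At $\eta=N^{-1/2}\log N$, use $\mathcal G=-\operatorname{Re}G_0+\mathcal O(\eta^2)$ and $\operatorname{Re}\omega^{-1}=\theta^{-1}+\mathcal O(\eta^2)$. This gives the first two estimates. At $\eta=N^{-1/4}$, use
$$\mathcal G^2=\eta^{-1}\operatorname{Im}G_0+\mathcal O(\eta^2),\qquad\eta^{-1}\operatorname{Im}M_\omega=\frac{\theta^2}{\theta^2-1}\mathcal M^2+\mathcal O(\eta).$$
This gives the third. ∎

### B.2 Proof of the Central Limit Theorem

We use the cumulant expansion [HKR, Lemma 2.4]. For a centered entry $\xi$ of a light matrix, with cumulants $\kappa_l$,
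$$\mathbb E[\xi\varphi(\xi)]=\sum_{l=2}^{l_0-1}\frac{\kappa_l}{(l-1)!}\mathbb E\varphi^{(l-1)}(\xi)+O\Big(N^{-l_0/2}\sup_{|y|\le N^{\epsilon'-1/2}}|\varphi^{(l_0-1)}(y)|+N^{-p}\Big).\tag{B.7}$$
This holds for any fixed $\epsilon',p>0$, provided $\|\varphi^{(l_0-1)}\|_\infty\le N^C$.

*Proof of Proposition 3.3.* Inside expectations, we replace $\mathcal G$ by $-\operatorname{Re}G_0(L+\beta_0+\mathrm iN^{-10})$. All derivatives are then polynomially bounded. By Proposition 3.2, the formulas below change w.o.p. by a negligible amount, so we keep the notation $\mathcal G$.

In this proof $s_{ij}$ and $\kappa_{ij}$ denote the second and third moments of $V_{ij}$. First let $\|\tau\|\le1$, and set
$$T=W\tau W^T,\qquad\xi=\sqrt N\operatorname{Tr}T(\mathcal G-\mathcal M),\qquad\mathsf e=e^{\mathrm it\xi},\qquad P=\mathcal GT\mathcal M.$$
Since $\mathcal G-\mathcal M=\mathcal M(V-(1+\hat R)/\theta-\beta_0)\mathcal G$,
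$$\xi=\sqrt N\sum_{i,j}\big(V_{ij}P_{ji}-\theta^{-1}s_{ij}P_{ii}\big)-\sqrt N\beta_0\operatorname{Tr}P.\tag{B.8}$$
The last term is $-\sqrt N\beta_0\operatorname{Tr}\widetilde T+\mathcal O(N^{-1/2})$.

Define the weights
$$h_i=N^{-1/2}+\|W^T\mathcal Me_i\|,\qquad k_i=N^{-1/2}+\|(\mathcal M-\theta^{-1})e_i\|.$$
Then $\|h\|+\|k\|\le C$ and $\max h_i\le CN^{-a}$. Cauchy–Schwarz in $j$ gives
$$\sqrt N\sum_{i,j}|\hat s_{ij}|h_i^2h_j\le CN^{-a}.\tag{B.9}$$
By Proposition 3.2,
$$\mathcal G_{ii}-\theta^{-1}\prec k_i,\qquad P_{ji}-\widetilde T_{ij}\prec\frac{h_i}{\sqrt N},\qquad(\mathcal GT\mathcal G)_{ij}-\widetilde T_{ij}\prec\frac{h_i+h_j}{\sqrt N}.\tag{B.10}$$
Writing $\partial=\partial/\partial V_{ij}$, we also have, for fixed $l\ge1$,
$$|P_{ji}|+N^{-1/2}|\partial\xi|\prec h_ih_j,\qquad|\partial^lP_{ji}|+N^{-1/2}|\partial^l\xi|\prec h_i^2+h_j^2.\tag{B.11}$$
Changing one entry by $\mathcal O(N^{-1/2})$ changes $\mathcal G$ by $\mathcal O(N^{-1/2})$ in norm. So (B.11) also controls the remainder in (B.7).

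We expand $\mathbb E[V_{ij}P_{ji}\mathsf e]$ with $l_0=4$, suppressing factors $(1+|t|)^3$ in the errors. For $i\ne j$,
$$\partial\xi=2\sqrt N(\mathcal GT\mathcal G)_{ij},\qquad\partial P_{ji}=\mathcal G_{jj}P_{ii}+\mathcal G_{ij}P_{ji},$$
$$\partial^2P_{ji}=2\mathcal G_{ii}\mathcal G_{jj}P_{ji}+2\mathcal G_{ij}^2P_{ji}+4\mathcal G_{jj}\mathcal G_{ij}P_{ii}.$$
By (B.11), using these formulas also for $i=j$ costs $\mathcal O(N^{-a})$.

*Second cumulants.* There are three terms. The first, combined with the subtracted term in (B.8), is
$$\sqrt N\sum_iP_{ii}\sum_js_{ij}(\mathcal G_{jj}-\theta^{-1})\prec\sqrt N\big(N^{-1}+\|k\|\max_i\|\hat se_i\|\big)\prec N^{-a}.$$

For the second, let $y$ be a column of $\mathcal MW$. The isotropic law applied to the vector $(s_{ij}y_i)_i$ gives $\sum_is_{ij}y_i\mathcal G_{ij}\prec(h_j+k_j)/N$. Hence $\sqrt N\sum s_{ij}\mathcal G_{ij}P_{ji}\prec N^{-1/2}$.

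The third is $2\mathrm itN\sum s_{ij}P_{ji}(\mathcal GT\mathcal G)_{ij}$. Split $s_{ij}=1/n+\hat s_{ij}$. For the first part, Proposition 3.2 gives
$$\operatorname{Tr}(T\mathcal M\mathcal GT\mathcal G^2)=\frac{\theta^2}{\theta^2-1}\operatorname{Tr}\widetilde T^2+\mathcal O(N^{-a}).$$
For the second part use (B.9) and (B.10). The third term is thus $\mathrm it\varsigma^2+\mathcal O(N^{-a})$.

*Third cumulants.* The coefficient $\sqrt N\kappa_{ij}/2$ is $O(1/N)$. By (B.11), the terms in which $\mathsf e$ is differentiated contribute
$$\mathcal O\Big(N^{-1/2}\sum_{i,j}h_i^3h_j+\sum_{i,j}h_i^3h_j^3\Big)=\mathcal O(N^{-a}).$$
The terms of $\partial^2P_{ji}$ containing $\mathcal G_{ij}$ contribute $\mathcal O(N^{-1/2})$, because $\sum_j|\mathcal G_{ij}|\prec\sqrt N$.

There remains $\sqrt N\sum\kappa_{ij}\mathcal G_{ii}\mathcal G_{jj}P_{ji}$. Replacing the diagonal entries by $1/\theta$ costs $\mathcal O(N^{-1}\sum k_ih_ih_j)=\mathcal O(N^{-1/2})$. The isotropic law applied to $(\kappa_{ij})_j$ gives $\sum_j\kappa_{ij}(P_{ji}-\widetilde T_{ij})\prec N^{-3/2}h_i$. So this term equals $\sqrt N\theta^{-2}\sum\kappa_{ij}\widetilde T_{ij}+\mathcal O(N^{-1/2})$.

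*Remainder.* By (B.11) and the product rule, it is dominated by
$$N^{-3/2}\sum_{i,j}\big(h_i^2+\sqrt Nh_i^4+Nh_i^4h_j^2+N^{3/2}h_i^4h_j^4\big)\le CN^{-2a}.$$

Altogether,
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\mathsf e=(\mathrm im-t\varsigma^2)\mathbb E\mathsf e+\mathcal O\big((1+|t|)^3N^{-a}\big).$$
Here $\varsigma^2\ge0$ for large $N$, since $\hat s_{ij}\ge-1/n$ and $\theta\le C$. Integrating and rescaling $\tau$ proves the proposition. ∎

### B.3 Proof of the Main Theorem - Supercritical Case

**Step 1: Schur complement.** Write $B_{JJ}=D_0+\Sigma\Sigma^T$, where $\Sigma\Sigma^T$ is the spectral part of $B_{JJ}$ above $c_0$. We may take $\Sigma$ with at most $Cc_0^{-2}\prec1$ columns and $\|\Sigma\|\le C$. Proposition 3.2 applies to $V=X_{JJ}$ and $D_0$. We have
$$\beta_0=\beta+\mathcal O(N^{2a-1}),\qquad H:=Y_{JJ}-\Sigma\Sigma^T=H_0+\mathcal O(N^{2a-1}).$$
Let $E=L+\beta+sN^{-1/2}$. Simultaneously for all $|s|\le N^{a/4}$, the matrix $G_E=(E-H)^{-1}$ is positive w.o.p., and
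$$G_E=\mathcal G-sN^{-1/2}\mathcal G^2+\mathcal O(N^{2a-1}).$$

Take Schur complements of the second and of the third diagonal block in
$$\begin{pmatrix}E-Y_{II}&0&-Y_{IJ}\\0&1&-\Sigma^T\\-Y_{JI}&-\Sigma&E-H\end{pmatrix}.$$
This shows that $\mu_1(Y)\le E$ if and only if
$$\mathcal A:=\operatorname{diag}(E-Y_{II},1)-K^TG_EK\ge0,\qquad K=(Y_{JI},\Sigma).$$

Let $K_0=(A_{JI},\Sigma)$ and $\mathcal A_0=\operatorname{diag}(\theta-B_{II},1)-K_0^T\mathcal MK_0$. Then
$$\mathcal E:=\mathcal A_0-\mathcal A=\operatorname{diag}\big(X_{II}-\rho_{II}/\theta-\beta-sN^{-1/2},\,0\big)+K^TG_EK-K_0^T\mathcal MK_0.$$
The matrix $K$ is independent of $V$, and $\|\mathcal M-1/\theta\|_F\le C$. Proposition 3.2, (3.1) and (3.2) therefore give $\|\mathcal E\|\prec N^{2a-1/2}$.

**Step 2: restriction to $U$.** Completing the square shows that, for $y=(y_1,y_2)$,
$$y^T\mathcal A_0y=\min_{\psi\in\mathbb R^N:\ \psi_I=y_1}\big\{\psi^T(\theta-B)\psi+\|y_2-\Sigma^T\psi_J\|^2\big\}.$$
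Hence $\mathcal A\ge0$ if and only if, for all $\psi$ and $\psi'$,
$$\psi^T(\theta-B)\psi+\|\psi'\|^2\ge y^T\mathcal Ey,\qquad y=(\psi_I,\Sigma^T\psi_J+\psi').$$
The form on the left is at least $N^{-1/4}$ on the orthogonal complement of the columns of $\binom U0$. Put $\widehat U=\binom{U_I}{\Sigma^TU_J}$. A further Schur complement shows that $\mu_1(Y)\le E$ is equivalent to
$$U^TBU-\theta+\widehat U^T\mathcal E\widehat U+\mathcal O(N^{4a-3/4})\le0.\tag{B.12}$$

**Step 3: the heavy rows.** Let $W_0=K_0\widehat U$ and $W=K\widehat U=W_0+QU_I$. Since $W_0=(BU)_J-D_0U_J$, we have $\mathcal MW_0=U_J+O(N^{-1/4})$. By (3.1),
$$\mathcal MW=U_J+\theta^{-1}QU_I+\mathcal O(N^{-1/4}),\qquad W^T\mathcal M^2W=\Omega+\mathcal O(N^{-1/4}).\tag{B.13}$$
For $j\in J$ we have $\|Be_j\|\le CN^{-a}$, so the eigenvector equation shows that the entries of $U_J$ are $O(N^{-a})$. The same then holds for $\mathcal MW$ w.o.p.

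Proposition 3.2 and $\|R_{JJ}\|\le CN^{-a}$ give
$$U_I^TU_I+W^T\mathcal G^2W=\Gamma+\mathcal O(N^{-a}).$$
Next, $\mathcal M=\theta^{-1}+\theta^{-2}D_0+\theta^{-2}D_0\mathcal MD_0$. So $\mathcal M-\theta^{-1}-\theta^{-2}B_{JJ}$ has trace norm $\prec1$. With (3.1) and (3.2), this yields
$$W^T\mathcal MW-W_0^T\mathcal MW_0=U_I^TQ^TU_J+U_J^TQU_I+U_I^T\Big(\frac{X^2}\theta+\frac{\mathcal D+\beta\rho}{\theta^2}\Big)_{II}U_I+\mathcal O(N^{-3/4}).$$

The matrix $\Xi_0=\Xi-\mathcal Z-\sqrt NU_J^TVU_J$ depends only on the heavy rows. Set
$$\widehat\Xi=\Xi_0+\sqrt N\big(W^T(\mathcal G-\mathcal M)W+\beta\Omega-\theta^{-2}U^T\kappa U\big).$$
After multiplication by $\sqrt N$, (B.12) reads $\widehat\Xi-s\Gamma+\mathcal O(N^{-3a/4})\le0$.

Both $\widehat\Xi$ and $\Xi$ differ by $\mathcal O(1)$ from $\sqrt N(U^TBU-\theta)$, which is deterministic, nonpositive and singular. Since $\Gamma\ge1$, we get $\mu_1(\Gamma^{-1/2}\widehat\Xi\Gamma^{-1/2})\prec1$. This number thus lies w.o.p. in the allowed range of $s$, and
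$$\sqrt N(\mu_1(Y)-L-\beta)=\mu_1(\Gamma^{-1/2}\widehat\Xi\Gamma^{-1/2})+\mathcal O(N^{-3a/4}).\tag{B.14}$$

**Step 4: the light block.** Condition on the heavy rows and apply Proposition 3.3 to $W$. We simplify $m$ and $\varsigma^2$ using (B.13).

The matrix $\sqrt N\kappa$ has entries $O(1/N)$. So (3.1) removes $QU_I$ from the third-moment term, and the rows and columns of $\sqrt N\kappa$ indexed by $I$ contribute $O(N^{a-1/2})$. The entries of $QU_I$ are $\prec N^{-1/2}$, so (B.9) removes it from the sum involving $\hat s$. Up to errors $\mathcal O((1+\|\tau\|)^2N^{-a})$, the mean and variance are therefore
$$\sqrt N\operatorname{Tr}\tau(\theta^{-2}U^T\kappa U-\beta\Omega),\qquad\varsigma_0^2=\frac{2\theta^2}{\theta^2-1}\operatorname{Tr}\big[(\tau\Omega)^2\big]+2N\sum_{i,j}\hat s_{ij}(U_J\tau U_J^T)_{ij}^2.$$
Thus the conditional characteristic function of $\widehat\Xi-\Xi_0$ is $e^{-\varsigma_0^2/2}+\mathcal O((1+\|\tau\|)^4N^{-a})$.

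The same holds for $\Xi-\Xi_0=\mathcal Z+\sqrt NU_J^TVU_J$. Indeed, $\operatorname{Tr}\tau(\Xi-\Xi_0)$ has variance $\varsigma_0^2+O(\|\tau\|^2N^{-2a})$. Its non-Gaussian summands are independent, and their third absolute moments sum to $O(\|\tau\|^3N^{-2a})$.

The characteristic functions of $\widehat\Xi$ and $\Xi$ consequently differ by $\mathcal O((1+\|\tau\|)^4N^{-a})$. Add to each matrix an independent symmetric Gaussian matrix whose entries have standard deviation $N^{-c}$. The dimension is bounded, so Fourier inversion shows that the resulting densities differ by at most $N^{Cc-a}$.

Both laws are concentrated w.o.p. in a common ball of radius $N^c$. Their total variation distance is thus at most $N^{-a/2}$ if $c$ is small. The map $T\mapsto\mu_1(\Gamma^{-1/2}T\Gamma^{-1/2})$ is $1$-Lipschitz, so (B.14) proves Theorem 2.6(i), after decreasing $c$. ∎

## Appendix C. Proof of Main Results - Critical and Subcritical Cases

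### C.1 Proof of the Reduction and the Local Law

*Proof of Proposition 4.1.* Since $A\le L-c$, (3.2) gives $E-Y_{II}\ge c/2$ w.o.p. Item 1 follows by taking the Schur complement. The last term in $D$ has bounded norm and rank at most $|I|$. This gives the bounds on $\|D\|$, $\|D\|_F$ and $\langle D\rangle$.

For $b\in[3/4,2]$, the number of eigenvalues of $D$ above $b$ equals the number of positive eigenvalues of
$$\mathcal A_b=\begin{pmatrix}Y_{II}-E&Y_{IJ}\\Y_{JI}&A_{JJ}+\hat R/\theta-b\end{pmatrix}.$$
By (3.1), $A_{IJ}Q$ and $(A_{JJ}+\hat R/\theta)Q$ are $\mathcal O(N^{a-1/2})$. Together with (3.2), this gives the congruence
$$\begin{pmatrix}1&Q^T/b\\0&1\end{pmatrix}\mathcal A_b\begin{pmatrix}1&0\\Q/b&1\end{pmatrix}=A+\begin{pmatrix}\rho_{II}/b-E&0\\0&\hat R/\theta-b\end{pmatrix}+\mathcal O(N^{2a-1/2}),\tag{C.1}$$
simultaneously for all such $b$.

For $b=3/4$, the right side is at most $-1/2$ plus a matrix of bounded Frobenius norm. It thus has a bounded number of positive eigenvalues, which completes item 2.

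Now let $|b-\theta|\le N^{a/2}\Psi$. Then
$$|L-b-1/b|+\|\hat R\|\,|1/b-1/\theta|\le CN^{-a/2}\Psi,\qquad|E-L|+N^{2a-1/2}\le CN^{-a}\Psi.$$
So (C.1) equals $A-L+\rho/b+O(N^{-a/3}\Psi)$ w.o.p. Conjugating by $(L-A)^{-1/2}$ gives
$$\nu_k>b+CN^{-a/3}\Psi\ \Longrightarrow\ \mu_k(D)>b\ \Longrightarrow\ \nu_k>b-CN^{-a/3}\Psi.$$
Hence the projections of $\mu_k(D)$ and $\nu_k$ onto this interval of $b$ differ by $O(N^{-a/3}\Psi)$. Outside the interval, $\alpha$ varies by $O(N^{-a/2})$. Item 3 follows. ∎

This proof uses only the moment bounds, $\|A\|_F+\|R\|_F\le C$, $A\le L-c$, $|I|\le CN^{2a}$, (4.1), and the lightness of $X_{JJ}$. It does not use the equation defining $\theta$.

We next record two deterministic inequalities. Let $G$ be the resolvent of a real symmetric matrix. Let $z,z'$ have imaginary parts $0<\eta\le\eta'$, with $|\operatorname{Re}(z-z')|\le4\eta'$. For real vectors $u,u'$,
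$$\begin{gathered}|\langle u,(G(z)-G(z'))u'\rangle|\le C\frac{\eta'}\eta\sqrt{\langle u,\operatorname{Im}G(z')u\rangle\langle u',\operatorname{Im}G(z')u'\rangle},\\ \operatorname{Im}G(z)\ge c\frac\eta{\eta'}\operatorname{Im}G(z').\end{gathered}\tag{C.2}$$
They follow from the spectral theorem, since $c\eta/\eta'\le|\mu-z|/|\mu-z'|\le C$ for real $\mu$.

*Proof of Proposition 4.2.* We use the notation of Appendix B.1. By (B.1), $\phi_\ell\asymp\Psi$. For $\eta\in[\eta_0,1]$, (4.1) therefore gives
$$N\eta\phi_\eta\ge cN^\epsilon,\qquad FN^{-1/2}\le CN^{-2a}\phi_\eta.$$
The bound $G_0-M=\mathcal O_{\rm iso}(\phi_\eta)$ is trivial at $\eta=1$. Suppose it holds at $\eta'$, and let $\max\{\eta_0,N^{-\delta'}\eta'\}\le\eta\le\eta'$ for a small constant $\delta'$.

Since $M$ is real, (C.2) and (B.1) give $G_0-M=\mathcal O_{\rm iso}(N^{2\delta'}\phi_\eta)$ at $\eta$. Apply Lemma B.2, using $|\langle G_0\rangle+\omega|\ge\phi_\eta$, $\phi_\eta\le C\sqrt\eta$ and $\|G_0\|\le1/\eta$. We obtain
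$$G_0-M_\omega=\mathcal O_{\rm iso}\Big(N^{C\delta'}\phi_\eta\big[N^{-\epsilon/2}+N^{-a}+\min\{\sqrt\eta,N^{-a}/\eta\}\big]\Big).$$
The minimum is at most $N^{-a/3}$. For small $\delta'$, the error is thus $\mathcal O_{\rm iso}(N^{-c}\phi_\eta)$, which restores the induction hypothesis at $\eta$. A bounded number of steps reaches $\eta_0$. ∎

### C.2 Proof of the Green Function Comparison Theorem

*Proof of Proposition 4.3.* We write $\xi\lesssim\zeta$ for $\xi\prec N^{C\epsilon}\zeta$, with $C$ independent of $\epsilon$.

**Step 1: resolvent bounds.** Consider any matrix
$$H=H_0+U\mathbf bU^T,\tag{C.3}$$
where $H_0$ is as in (3.3) and $\mathbf b$ is real and diagonal. In this proof, $U$ denotes a deterministic $n\times q$ matrix with orthonormal columns and $D_0U=0$. The matrix in the proposition has this form, with $U\mathbf bU^T$ the part of $D$ belonging to its top $q$ eigenvalues.

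Let $G$ be the resolvent of $H$. Take $z=E+\mathrm i\eta$ with $|E-L-\beta_0|\le4\eta_0$ and $N^{-2\epsilon}\ell\le\eta\le\eta_0$. Proposition 4.2 and (C.2) give
$$G_0-M=\mathcal O_{\rm iso}(N^{4\epsilon}\Psi),\qquad\operatorname{Im}U^TG_0U\ge cN^{-3\epsilon}\Psi\ \text{ w.o.p.}\tag{C.4}$$
Omitting zero spikes, we have
$$G=G_0-G_0U\mathcal TU^TG_0,\qquad\mathcal T=(\mathbf b^{-1}+U^TG_0U)^{-1},\qquad\|\mathcal T\|\lesssim\Psi^{-1}.\tag{C.5}$$
Since $MU=-U/\theta$, the matrix $\Delta=G-M$ satisfies
$$|\Delta_{ij}|\lesssim w_iw_j,\qquad w_i:=\big(\Psi+\Psi^{-1}\|U^Te_i\|^2\big)^{1/2}.\tag{C.6}$$
Put $m_i=1+w_i^2$. From $\sum_i\|U^Te_i\|^2=q$ and (4.1), we get $m_i\le C/\Psi$ and
$$\sum_iw_im_i\le CN\Psi^{1/2},\quad\sum_iw_i^3\le C\Psi^{-3/2},\quad\sum_iw_i^2m_i\le C\Psi^{-2},\quad\sum_im_i^2\le CN.\tag{C.7}$$
We will often use $N^{-1/2}\Psi^{-1}=\sqrt d\le N^{-3a}$.

**Step 2: smoothing.** Fix $\eta=N^{-2\epsilon}\ell$ and $\ell'=N^{-\epsilon}\ell$. The function
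$$\chi(\mu)=\frac12+\frac1\pi\Big(2\arctan\frac{\mu-E}\eta-\arctan\frac{\mu-E}{2\eta}\Big)$$
increases from $0$ to $1$. It satisfies $\chi(E)=1/2$, and $\chi(\mu)\le C\eta^3/(E-\mu)^3$ for $\mu<E$.

Let $K:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Set $\mathcal X=\operatorname{Tr}\chi(H)$ and $\Phi=K(\mathcal X)$.

If $\mu_1(H)\ge E$, then $\Phi=0$. If $\mu_1(H)\le E-\ell'$, interlacing and Proposition 4.2 give
$$\mathcal X\le CN^{-3\epsilon}\sum_k\frac{\ell'^2}{(\mu_k(H)-E)^2+\ell'^2}\le CN^{-3\epsilon}\big(q+\eta_0\operatorname{Im}\operatorname{Tr}G_0(L+\beta_0+\mathrm i\eta_0)\big)\prec N^{-\epsilon}.$$
Hence, w.o.p.,
$$\mathbf 1(\mu_1(H)\le E-\ell')\le\Phi\le\mathbf 1(\mu_1(H)\le E).\tag{C.8}$$

Write $\partial_{ij}=\partial/\partial H_{ij}$ and
$$\mathcal L[\varphi]=\pi^{-1}\operatorname{Im}\big(2\varphi(E+\mathrm i\eta)-\varphi(E+2\mathrm i\eta)\big).$$
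Note that $\mathcal L$ annihilates real constants, such as the entries of $M$. We have $\partial_{ii}\mathcal X=\mathcal L[G_{ii}]$ and $\partial_{ii}\partial_{jj}\mathcal X=-\mathcal L[G_{ij}^2]$. For $i\ne j$,
$$\partial_{ij}\mathcal X=2\mathcal L[G_{ij}],\quad\partial_{ij}^2\mathcal X=-2\mathcal L[G_{ii}G_{jj}+G_{ij}^2],\quad\partial_{ij}^3\mathcal X=\mathcal L[12G_{ii}G_{jj}G_{ij}+4G_{ij}^3].$$

In general, $\partial_{ij}^l\mathcal X$ is $\mathcal L$ applied to a sum of products of $l$ resolvent entries, in which $i$ and $j$ each occur $l$ times. After substituting $G=M+\Delta$, only terms with a factor $\Delta$ survive. So, for all $i,j$ and fixed $l\ge1$,
$$|\partial_{ij}^l\mathcal X|+|\partial_{ij}^l\Phi|\lesssim(m_im_j)^{l/2-1}(w_i^2m_j+w_j^2m_i).\tag{C.9}$$
Also $|\partial_{ij}\mathcal X|\lesssim w_iw_j$. All these derivatives are deterministically bounded by powers of $N$, so the estimates pass to expectations.

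**Step 3: replacing $V$ by the GOE.** Let $V_t=\sqrt tV+\sqrt{1-t}W_n^G$, with independent summands. It is light uniformly in $t\in[0,1]$. Hence
$$H_t=V_t-(\mathbb E[V_t^2]-1)/\theta+D$$
has the form (C.3). Put $\sigma_{ij}=\hat s_{ij}-\delta_{ij}/n$, which obeys the same bounds as $\hat s_{ij}$. By (B.7),
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\Phi=\frac12\sum_{i\le j}\sigma_{ij}\mathbb E\partial_{ij}^2\Phi-\frac1\theta\sum_{i,j}\sigma_{ij}\mathbb E\partial_{ii}\Phi+\sum_{l=3}^{l_0-1}\frac{t^{l/2-1}}{2(l-1)!}\sum_{i\le j}\kappa_l(V_{ij})\mathbb E\partial_{ij}^l\Phi+\text{remainder}.$$

*Second order.* The first two sums combine into the expectation of
$$\frac{K''(\mathcal X)}2\sum_{i\le j}\sigma_{ij}(\partial_{ij}\mathcal X)^2-\frac{K'(\mathcal X)}2\mathcal L\Big[\sum_{i,j}\sigma_{ij}(G_{ii}+\theta^{-1})(G_{jj}+\theta^{-1})+\sum_{i\ne j}\sigma_{ij}G_{ij}^2\Big].$$
The compensating diagonal has centered both factors in the product. With $y_i=w_i^2+|M_{ii}+\theta^{-1}|$, the expression is $\lesssim\sum|\sigma_{ij}|y_iy_j+F^2/N$.

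The vector $y$ is the sum of a vector with $\ell^1$ norm $O(1/\Psi)$ and a vector with $\ell^2$ norm $O(\sqrt N\Psi)$. Therefore
$$\sum_{i,j}|\sigma_{ij}|y_iy_j\le C\Big(\frac{\max|\sigma_{ij}|}{\Psi^2}+\sqrt N\max_i\|\sigma e_i\|+N\Psi^2\|\sigma\|_F\Big)\le CN^{-a}.$$

*Third order.* The cumulants are $O(N^{-3/2})$. The terms with $i=j$ contribute $\lesssim N^{-3/2}\sum m_i^3\le C\sqrt d$. For $i\ne j$, the formulas of Step 2 give
$$\big|\partial_{ij}^3\Phi-12K'(\mathcal X)M_{ii}M_{jj}\mathcal L[\Delta_{ij}]\big|\lesssim w_iw_j(w_i^2m_j+w_j^2m_i)+|M_{ij}|m_im_j.$$
By (C.7) and $\sum_{i\ne j}M_{ij}^2\le CF^2$, these errors contribute $\lesssim\sqrt d+FN^{-1/2}$.

It remains to bound $N^{-3/2}\sum c_{ij}\Delta_{ij}$ for a deterministic matrix $\mathbf c=(c_{ij})$ with bounded entries. Applying (C.4) to the rows of $\mathbf c$ gives $\sum c_{ij}(G_0-M)_{ij}\lesssim N^{3/2}\Psi$.

For columns $u,u'$ of $U$, write $G_0u=-u/\theta+r$ and $G_0u'=-u'/\theta+r'$. We have $\|\mathbf c\|\le CN$. By (C.4), $r_i\lesssim\Psi$ and $(\mathbf cr')_i\lesssim\sqrt N\Psi$, while $u^T\mathbf cr'$ and $r^T\mathbf cu'$ are $\lesssim N\Psi$. Thus
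$$(G_0u)^T\mathbf c\,(G_0u')\lesssim N+N^{3/2}\Psi^2\lesssim N.$$
By (C.5), $N^{-3/2}\sum c_{ij}\Delta_{ij}\lesssim\Psi+\sqrt d$.

*Higher orders.* By (C.7) and (C.9), the term of order $l\ge4$ is
$$\lesssim N^{-l/2}\Psi^{-(l-4)}\cdot N\Psi^{-2}=d^{\,l/2-1}.$$
For the remainder, note that all entries of $G$ are $\lesssim1/\Psi$. By the resolvent identity, this bound persists when one entry of $H_t$ changes by $O(N^{\epsilon-1/2})$, because $N^{C\epsilon}\sqrt d\to0$. The remainder is therefore $\lesssim N^2d^{\,l_0/2}$. Choose $l_0=\lceil1/a\rceil$, and then $\epsilon$ small.

Integrating in $t$, we conclude that $|\mathbb E\Phi(H_t)-\mathbb E\Phi(H_{t'})|\lesssim N^{-a}$ for all $t,t'\in[0,1]$.

**Step 4: averaging the remaining eigenvalues.** By orthogonal invariance of the GOE, we may now take $D$ diagonal, with its top $q$ eigenvalues first. Regard $\mathbb E\Phi$ as a function $\varphi(y)$ of the other $n-q$ diagonal entries. Let $y$ range over the convex hull of the permutations of their original values $y^0$. All these matrices have the form (C.3), with the same $\beta_0$.

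For $i>q$ we have $w_i^2=\Psi$, so all second derivatives of $\varphi$ are $\lesssim\Psi$. The function $\varphi$ is symmetric, so $(\partial_i-\partial_j)\varphi$ vanishes when $y_i=y_j$. Moving these two coordinates to their midpoint gives
$$|(\partial_i-\partial_j)\varphi(y)|\lesssim\Psi|y_i-y_j|.$$

Let $\bar y$ be the average of the entries of $y^0$. Along the segment from the constant vector $\bar y$ to $y^0$, the derivative of $\varphi$ is
$$\sum_i(y_i^0-\bar y)\partial_i\varphi=\frac1{2(n-q)}\sum_{i,j}(y_i^0-y_j^0)(\partial_i-\partial_j)\varphi\lesssim\Psi F^2\le N^{-a}.$$
We have thus reached the matrix
$$W_n^G+\operatorname{diag}\big(\mu_1(D)-\bar y,\dots,\mu_q(D)-\bar y,0,\dots,0\big)+\bar y-\frac1{n\theta}.$$
Here $\bar y=\langle D\rangle+O(1/N)$ and $|\bar y|\le CN^{-2a}\Psi$.

**Step 5: moving the spikes.** Subtract $\bar y$ from the matrix and from $E$. We are then in the setting (C.3) with $D_0=0$. Put $\mathcal E=\theta+(U^TG_0U)^{-1}$, so that
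$$\widehat G:=U^TGU=(\mathbf b-\theta+\mathcal E)^{-1}.$$
By (C.4), $\|\mathcal E\|\lesssim\Psi$ and $-\operatorname{Im}\mathcal E\ge cN^{-3\epsilon}\Psi$ w.o.p. Thus $\|\widehat G\|\lesssim1/\Psi$.

The identity $(b_k-\theta)\widehat Ge_k=e_k-\widehat G\mathcal Ee_k$ now gives $\|\widehat Ge_k\|\lesssim(|b_k-\theta|+\Psi)^{-1}$. Since $\operatorname{Im}\widehat G=-\widehat G^*(\operatorname{Im}\mathcal E)\widehat G$,
$$|\partial_{b_k}\mathbb E\Phi|\lesssim\frac\Psi{(b_k-\theta)^2+\Psi^2}=\alpha'(b_k).$$
Moving the spikes one at a time from $\mu_k(D)-\bar y$ to their prescribed values therefore changes $\mathbb E\Phi$ by $\lesssim N^{-a/4}$.

In total, Steps 3–5 change $\mathbb E\Phi$ by at most $N^{-a/4+C\epsilon}$. Apply (C.8) to the initial and final matrices, at $E=L+\langle D\rangle+s\ell$ and at $E+\ell'$. Since $1/N=o(\ell')$, the proposition follows. ∎

### C.3 Proof of the Main Theorem - Critical and Subcritical Cases

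Let $\mathcal F$ be as in Proposition 4.3, with $b_k=\nu_k$. Condition on the heavy rows and combine Propositions 4.1 and 4.3. For $|s|\le N^\epsilon$, this gives
$$\mathcal F(s-3N^{-\epsilon})-2N^{-\epsilon}\le\mathbb P\big(\mu_1(Y)\le L+\beta+s\ell\big)\le\mathcal F(s+3N^{-\epsilon})+2N^{-\epsilon}.\tag{C.10}$$

Now consider $Y'=W_N^G+\Theta$, keeping the same $\theta$ and $I$, and choosing $q$ large enough for both models. Since $\Theta\le L-1/\theta$, the observation after the proof of Proposition 4.1 shows that the proposition applies to $Y'$.

For this model $\beta'=O(1/N)$. Also $\nu_k'=(1+1/N)\nu_k$ if $\nu_k>3/4$, and $\nu_k'=(1+1/N)/L$ otherwise. In both cases $|\alpha(\nu_k')-\alpha(\nu_k)|\le C\Psi$. Hence $\mathbb P(\mu_1(Y')\le L+s\ell)$ satisfies the bounds (C.10) with the same $\mathcal F$.

To handle larger $|s|$, we use a special case of [KY13, Theorem 2.7]. If the GOE is perturbed by a bounded number of spikes equal to $b$, where $1+N^{-1/3+c}\le b\le C$, then its largest eigenvalue is $b+1/b+\mathcal O(\sqrt{(b-1)/N})$.

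For an upper bound on $\mu_1(Y')$, raise all $q$ spikes to $\theta+N^{2c}\Psi$. For a lower bound, keep only $\theta_1$ if $\theta-1\ge N^{-1/3+c}$. Otherwise remove all spikes and use $\mu_1(W_N^G)-2\prec N^{-2/3}$ [EYY]. As $c>0$ is arbitrary, $\mu_1(Y')-L\prec\ell$. Together with (C.10), this proves the Lévy distance bound in (ii).

If $N^{1/3}(1-\theta_k)\to w_k>-\infty$, then $\theta-1=O(N^{-1/3})$ and $\ell\asymp N^{-2/3}$. The convergence to $BV_w$ follows from [BV, Theorem 1.2].

Finally, suppose $A+R\le1-\delta$. Then $\theta=1$ and $\beta=\langle A+R\rangle$. Since $R\ge-1$, we have $A\le2-\delta$, so (ii) applies. Moreover
$$\rho\le2-A-\delta\le(1-c)(2-A)$$
for some $c>0$. Hence $\nu_1\le1-c$, and all $w_k$ equal $\infty$. This proves (iii). ∎
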